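# When Does Clustered Sparse Bayesian Learning Cluster?

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered sparse Bayesian learning (C-SBL) offers $L$ candidate priors to $L$ sparse inverse problems, and relies on an entropy penalty to fuse these candidates into one group per cluster. We ask which partition the resulting cost actually selects. For sufficiently sparse signals in noise and polynomially many tasks, no value of the penalty weight selects the true one. The optimal weights pass from overfitting individual tasks to being nearly uniform, at a sharp threshold that we identify. In contrast, replacing $w\log w$ by $w^2$, with weight $4L$, makes every global minimizer coincide exactly with the oracle estimator that is told the clusters. This holds with high probability for any shared $N\times M$ dictionary and an unknown, bounded number of clusters of comparable size. It requires $MN$ tasks up to logarithmic factors, and Chernoff information $(1+\varepsilon)\log L$ between clusters. The constant in the latter condition cannot be lowered, even for a classifier that knows every model parameter.

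## 1 INTRODUCTION

Multi-task sparse estimation starts from the observation model

$$y_j=\Phi x_j+e_j,\qquad j=1,\dots,L, \tag{1}$$

where $\Phi\in\mathbb R^{N\times M}$ has $M\ge N$ unit-norm columns $\phi_i$ and $e_j$ is white Gaussian noise. Sparse Bayesian learning (Tipping, 2001) fits a vector of prior variances for the coefficients. Tasks with a common support benefit from sharing this vector (Ji et al., 2009; Khanna & Murthy, 2022). When the tasks form unknown clusters, one must also decide which of them should share.

Wang et al. (2015) proposed C-SBL for this purpose. It maintains $L$ variance vectors, called bases, and each task holds a probability vector of weights over them. The penalty $f(w)=\beta w\log w$ rewards a task for spreading its weight, which encourages bases to become copies of one another. Their analysis covers maximal sparsity as the noise vanishes, stationary points once the clusters are given, and merging as the assumed noise grows. Recovery of the clusters is supported by experiments, and they leave open whether another $f$ would work better.

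Other work does not settle the matter. Qi et al. (2008) and Lin & Ba (2023) give inference algorithms for clustered compressive sensing without partition guarantees. Ramesh et al. (2021) efficiently recover disjoint supports of known size and number, but their target is the supports rather than the task labels. Exact recovery thresholds are known for Gaussian clusters separated by their means (Chen & Yang, 2021), whereas here all means are zero. Fusion under an entropy penalty underlies deterministic annealing (Rose, 1998; see also Diebold et al., 2017), and quadratic membership penalties were introduced in fuzzy clustering by Miyamoto & Umayahara (1998). We know of no result showing that either penalty, given as many components as observations, yields the oracle solution in this model.

Section 2 explains why the shape of $f$ matters. Section 3 describes the model and Section 4 the modified update. Section 5 states the main results, and Section 6 compares them on an example. Proofs are in the supplementary material. Our contributions are:

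- A sharp threshold for the entropy penalty in the sparse regime, and a proof that no $\beta$ yields the true clusters there.
- An exact description of all global minimizers under the quadratic penalty, valid down to the optimal separation and without conditions on the dictionary beyond its normalization.

Both results concern the cost that C-SBL optimizes, including its Jensen approximation.

## 2 MOTIVATING PRINCIPLES

Suppose $n$ tasks spread their weight evenly over $n$ identical bases. Each pays $h(n)=nf(1/n)$. Giving every task a private basis raises this payment by $h(1)-h(n)$, while merging two such groups lowers it by $h(n)-h(2n)$. The ratio of these amounts does not depend on $\beta$:

$$\frac{h(1)-h(n)}{h(n)-h(2n)}=\begin{cases}\log_2 n,& f(w)=\beta w\log w,\\ 2(n-1),& f(w)=\beta w^2.\end{cases} \tag{2}$$

A private basis fits the noise of its task, which improves the likelihood term by order $N$. Merging costs only the number of active coefficients times a logarithm of the SNR. This suggests three requirements.

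1. The price of splitting must exceed the gain from fitting noise.
2. The reward for merging must be smaller than the loss of fit.
3. No fractional assignment may beat the true partition.

For sparse signals the first two require (2) to be large, which the entropy achieves only logarithmically in $n$. This calculation is only motivation, since it says nothing about the third requirement. The theorems below compare against all weight matrices.

## 3 MODEL DESCRIPTION

We take the noise variance as known and rescale it to one. The dictionary is shared across tasks, as in Theorem 2 of Wang et al. (2015). For $\lambda\in\mathbb R_+^M$ and any positive definite $\Sigma$, put

$$\Sigma(\lambda)=I+\Phi\,\mathrm{diag}(\lambda)\Phi^\top,\qquad \ell_j(\Sigma)=y_j^\top\Sigma^{-1}y_j+\log|\Sigma|, \tag{3}$$

and abbreviate $\ell_j(\lambda)=\ell_j(\Sigma(\lambda))$.

**Data:** The tasks form clusters $\Omega_1,\dots,\Omega_{\bar K}$ of sizes $n_c$, and $c(j)$ denotes the cluster of task $j$. All $x_j\sim\mathcal N(0,\mathrm{diag}(\lambda^*_{c(j)}))$ and $e_j\sim\mathcal N(0,I)$ are independent. We write

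$$\Sigma_c=\Sigma(\lambda_c^*),\qquad s=\max_c\|\lambda_c^*\|_1,\qquad \kappa=\|\Phi\|_2 .$$

Limits refer to a sequence of problems with $L\to\infty$. "With high probability" means with probability tending to one.

**Cost Function:** Let $\Lambda$ have columns $\lambda_1,\dots,\lambda_L$, and set $\Lambda_k=\mathrm{diag}(\lambda_k)$. Let each row of $W\in\mathbb R^{L\times L}$ be a probability vector. Task $j$ receives the prior precision and estimate

$$\Gamma_j^{-1}=\sum_k w_{jk}\Lambda_k^{-1},\qquad \hat x_j=\Gamma_j\Phi^\top(I+\Phi\Gamma_j\Phi^\top)^{-1}y_j . \tag{4}$$

The C-SBL cost, equation (18) of Wang et al. (2015), is

$$\mathcal L(\Lambda,W)=\sum_j\Big[y_j^\top(I+\Phi\Gamma_j\Phi^\top)^{-1}y_j+\log|\Gamma_j^{-1}+\Phi^\top\Phi|\Big]+\sum_{j,k}\Big[w_{jk}\log|\Lambda_k|+f(w_{jk})\Big]. \tag{5}$$

When $\Lambda$ has zero entries, $\mathcal L$ is defined as its lower limit over configurations with $\Lambda>0$.

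**Oracle Configurations:** An oracle that knows the clusters computes

$$\hat\lambda_c\in\arg\min_{\lambda\ge0}\sum_{j\in\Omega_c}\ell_j(\lambda). \tag{6}$$

We call $(\Lambda,W)$ an *oracle configuration* if the bases split into $\bar K$ blocks of sizes $m_c\ge1$ such that:

- all bases in block $c$ equal one solution of (6);
- each task in $\Omega_c$ puts weight $1/m_c$ on each basis of block $c$, and zero elsewhere.

In such a configuration $\Gamma_j=\mathrm{diag}(\hat\lambda_{c(j)})$, so (4) returns exactly the oracle's estimates.

The following lemma links (5) to an assignment problem.

**Lemma 1.** *For continuous $f$ and every $\Lambda\ge0$ and $W$,*

$$\mathcal L(\Lambda,W)\ \ge\ \mathcal M(\Lambda,W)\triangleq\sum_{j,k}\big[w_{jk}\ell_j(\lambda_k)+f(w_{jk})\big]. \tag{7}$$

*Equality holds if and only if, for each $j$, all bases with $w_{jk}>0$ coincide.*

## 4 ALGORITHM DERIVATION

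Changing $f$ affects one step of the majorization-minimization scheme of Wang et al. (2015). Let $z_j$ be the diagonal of $(\Gamma_j^{-1}+\Phi^\top\Phi)^{-1}$, and set

$$d_{jk}=\sum_i\Big[\frac{\hat x_{ij}^2+z_{ij}}{\lambda_{ik}}+\log\lambda_{ik}\Big].$$

The weight step minimizes $\sum_k[w_{jk}d_{jk}+f(w_{jk})]$ over the simplex. For $f(w)=\beta w^2$ its solution is

$$w_{jk}=\frac{(\tau_j-d_{jk})_+}{2\beta}, \tag{8}$$

where $\tau_j$ normalizes the row. This is a Euclidean projection onto the simplex, also called sparsemax (Martins & Astudillo, 2016), and it costs one sort per task. The other updates are unchanged, with unused bases left as they are. No step increases the cost, although we do not claim convergence to a global minimizer.

## 5 ANALYSIS

**Behavior of the Entropy Penalty:** The gain from fitting one task of pure noise $e\sim\mathcal N(0,I)$ is

$$G=\mathbb E\max_{\lambda\ge0}\big[\|e\|^2-e^\top\Sigma(\lambda)^{-1}e-\log|\Sigma(\lambda)|\big]. \tag{9}$$

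It depends only on $\Phi$. We measure how far the weights are from uniform by

$$\mathcal I(W)=\frac1L\sum_{j,k}w_{jk}\log(Lw_{jk})\in[0,\log L]. \tag{10}$$

This is zero for uniform rows and $\log L$ for indicator rows. Finally, let $D$ be the size of the union of the supports of the $\lambda_c^*$, and put $Q=D\log(3+s)$.

**Theorem 1.** *Let $f(w)=\beta w\log w$. Assume that $\kappa=O(1)$, $\log N=O(\log L)$, and*

$$(Q+\log L)\log L=o(N).$$

*Then $M/(40\kappa^2)\le G\le N$. Put $\beta_*=G/\log L$ and fix $\varepsilon\in(0,1)$. With high probability, the following hold for every $\beta>0$ and every $(\Lambda,W)$ with $\mathcal L(\Lambda,W)\le\inf\mathcal L+1$.*

*(i) If $\beta\le(1-\varepsilon)\beta_*$, then $\mathcal I(W)\ge(1-\varepsilon)\log L$.*

*(ii) If $\beta\ge(1+\varepsilon)\beta_*$, then $\mathcal I(W)\le\varepsilon$.*

*(iii) Whatever $\beta$ is, either $\mathcal I(W)\le\varepsilon$ or more than $L^{1-\varepsilon}$ distinct bases carry nonzero weight.*

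An oracle configuration uses at most $\bar K$ distinct bases. It has $\mathcal I(W)=\sum_c(n_c/L)\log(L/m_c)$, which is at least the entropy of the cluster proportions. For a fixed number $\bar K\ge2$ of clusters of comparable size, part (iii) therefore excludes it for every $\beta$. This includes values chosen after seeing the data.

The SNR enters the assumptions only through its logarithm, so the failure persists when the clusters are very easy to distinguish. The theorem does not contradict the experiments of Wang et al. (2015). These use few tasks and, in the synthetic case, supports comparable in size to $N$.

**Behavior of the Quadratic Penalty:** Let $p_c$ be the density of $\mathcal N(0,\Sigma_c)$. The smallest Chernoff information between clusters is

$$\mathcal C=\min_{c\ne c'}\ \max_{0\le t\le1}\Big[-\log\int p_c^{\,t}\,p_{c'}^{\,1-t}\Big], \tag{11}$$

with $\mathcal C=\infty$ when $\bar K=1$. Put $\rho=\log(L(1+s))$.

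**Theorem 2.** *Let $f(w)=\beta w^2$, and fix $\alpha\in(0,1]$, $A\ge4$ and $\varepsilon>0$. Assume that*

$$\min_c n_c\ge\alpha L,\qquad \frac{L}{MN\rho^2}\to\infty,\qquad \mathcal C\ge(1+\varepsilon)\log L . \tag{12}$$

*Then with high probability, for every $\beta\in[4L,AL]$, the global minimizers of $\mathcal L$ are exactly the oracle configurations whose block sizes minimize $\sum_c n_c/m_c$ over positive integers summing to $L$.*

The choice $\beta=4L$ uses no knowledge of the number of clusters, their sizes, or their sparsity. Weights across clusters are exactly zero, and bases within a block are exactly equal. Supports may overlap or contain more than $N$ elements. No spark, coherence or restricted isometry condition is imposed, since the dictionary enters only through $\mathcal C$.

The separation constant is optimal. Take two clusters on disjoint sets of $d$ columns, with all $2d$ columns orthonormal and a fixed coefficient variance $\sigma$. Each task then provides $d$ independent, identically distributed informative pairs of coordinates, and

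$$\mathcal C=d\log\frac{1+\sigma/2}{\sqrt{1+\sigma}}. \tag{13}$$

By the theorem of Chernoff (1952), the Bayes error for one equiprobable label is $e^{-(1+o(1))\mathcal C}$ as $d\to\infty$. If the labels are independent and $\mathcal C\le(1-\varepsilon)\log L$, even the Bayes classifier therefore mislabels some task with high probability.

**Role of the Jensen Bound:** Wang et al. (2015) introduced (5) as a convenient upper bound on the cost $\sum_j\ell_j(\mathrm{diag}\,\Gamma_j)+\sum_{j,k}f(w_{jk})$. The bound turns out to matter for exact fusion.

In an oracle configuration with $m_c\ge2$, replace two copies of $\hat\lambda_c$ by $\frac23\hat\lambda_c$ and $2\hat\lambda_c$. No $\Gamma_j$ changes, so the unmodified cost stays the same. Now let one task $j\in\Omega_c$ move weight $t$ from the second of these bases to the first. This divides $\Gamma_j$ by $1+t$ and changes either penalty by $O(t^2)$. Hence the oracle configuration can minimize the unmodified cost only if $\tau\mapsto\ell_j(\tau\hat\lambda_c)$ is stationary at $\tau=1$ for every individual task in the cluster. Under (5), Lemma 1 shows that the first replacement already has a positive price.

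## 6 EXAMPLE

Let $\Phi$ be the union of two orthonormal bases, so that $M=2N$ and $\kappa=\sqrt2$. Take two clusters of nearly equal size, supported on disjoint sets of $\lceil\sqrt N\rceil$ columns of the first basis, with unit coefficient variances. Let $L=N^3$.

Here $Q=O(\sqrt N\log N)$, and (13) gives $\mathcal C\asymp\sqrt N$, so both theorems apply. With high probability, no $\beta$ makes an oracle configuration optimal under the entropy penalty. On the same data, every minimizer under $f(w)=4Lw^2$ is an oracle configuration. Both conclusions persist for all $L\ge N^3$ with $\log L=o(\sqrt N/\log N)$.

## 7 CONCLUSION

Fusing $L$ bases through a weight penalty can recover the oracle solution exactly, but the shape of the penalty is decisive. For sparse signals in noise, the entropy penalty cannot prevent overfitting while keeping clusters apart. The quadratic penalty does both, down to the Chernoff threshold.

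These results are asymptotic and concern global minimizers, with a shared dictionary and known noise variance. We have not treated task-specific dictionaries or the convergence of the iterations, and we do not know whether order $MN$ tasks are necessary.

# SUPPLEMENTARY MATERIAL

## A PRELIMINARIES

Write $\psi(t)=t-1-\log t\ge0$.

**Proof of Lemma 1.** First let $\Lambda>0$. Let $a_k$ be the entrywise inverse of $\lambda_k$, put $\bar a_j=\sum_kw_{jk}a_k$, and define

$$F_j(a)=\min_x\Big\{\|y_j-\Phi x\|^2+\sum_ia_ix_i^2\Big\}+\log|\mathrm{diag}(a)+\Phi^\top\Phi| .$$

Since $\ell_j(\lambda_k)=F_j(a_k)+\log|\Lambda_k|$, we have

$$\mathcal L-\mathcal M=\sum_j\Big[F_j(\bar a_j)-\sum_kw_{jk}F_j(a_k)\Big].$$

The function $F_j(a)-\sum_i\log(\kappa^2+a_i)$ is concave. Its first term is a minimum of affine functions. The second derivative of the remainder in a diagonal direction $E$ is $\mathrm{tr}(P_0EP_0E)-\mathrm{tr}(PEPE)$, which is nonpositive because

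$$P=(\mathrm{diag}(a)+\Phi^\top\Phi)^{-1}\succeq P_0=(\mathrm{diag}(a)+\kappa^2I)^{-1}\succ0 .$$

Jensen's inequality therefore gives

$$\mathcal L-\mathcal M\ge\sum_{i,j,k}w_{jk}\,\psi\Big(\frac{\kappa^2+a_{ik}}{\kappa^2+\bar a_{ij}}\Big)\ge0. \tag{14}$$

As $\mathcal M$ is continuous, (7) extends to $\Lambda\ge0$.

If equality holds at a point, then (14) tends to zero along some sequence of positive configurations converging to it. For bases $k,k'$ with positive limiting weight in the same row, this forces $(\kappa^2+a_{ik})/(\kappa^2+a_{ik'})\to1$. Since $1/(\kappa^2+a)=\lambda/(1+\kappa^2\lambda)$ is continuous and strictly increasing in $\lambda\ge0$, their limits coincide.

Conversely, suppose the active bases of each row coincide. Then $\mathcal L=\mathcal M$ after any positive constant is added to all entries of $\Lambda$. Letting the constant vanish gives equality. ∎

For the remaining proofs, define

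$$\ell_j^*=\ell_j(\Sigma_{c(j)}),\qquad u_j(\Sigma)=\ell_j^*-\ell_j(\Sigma),\qquad \xi_j=\Sigma_{c(j)}^{-1/2}y_j .$$

Thus $e^{u_j(\Sigma)/2}$ is the likelihood ratio of $\Sigma$ to the truth. With high probability, $\max_j\|\xi_j\|^2=O(N+\log L)$.

The Bhattacharyya distance between centered Gaussians with densities $p,p'$ is

$$B(\Sigma,\Sigma')=-\log\int\sqrt{pp'}=\tfrac12\log\big|\tfrac{\Sigma+\Sigma'}2\big|-\tfrac14\log|\Sigma\Sigma'|=\tfrac12\sum_i\log\cosh\big(\tfrac12\log\sigma_i\big), \tag{15}$$

where $\sigma_i$ are the eigenvalues of $\Sigma^{-1}\Sigma'$. We use the theorem of Sra (2016) that $\sqrt B$ is a metric on positive definite matrices. We also have $B(\Sigma_c,\Sigma_{c'})\ge\mathcal C/2$ for $c\ne c'$, because the bracket in (11) is concave and nonnegative in $t$.

**Lemma 2.** *(a) For fixed $\Sigma$, $t\ge0$ and $b\ge8$,*

$$\mathbb P(u_j(\Sigma)>t)\le e^{-t/2},\qquad \mathbb E(b+u_j(\Sigma))_+^2\le b^2e^{-8B(\Sigma_{c(j)},\Sigma)/b}.$$

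*(b) Fix $\eta\in(0,1]$. For each $H\ge1$ there is a deterministic grid $\mathcal G\subset\mathbb R_+^M$, with $\log|\mathcal G|=O(M\log(2MNH))$, having the following property. If $\|\lambda\|_\infty\le e^H$, then some $\lambda'\in\mathcal G$ satisfies*

$$u_j(\lambda)\le u_j(\lambda')+2\eta\quad\text{for all }j,\qquad B(\Sigma(\lambda),\Sigma(\lambda'))\le\eta .$$

*If $\|\lambda\|_\infty>e^H$, then $\ell_j(\lambda)>H$ for all $j$.*

*Proof.* (a) The first bound is Markov's inequality. For the second, use $(b+u)_+^2\le b^2(e^{u/4})^{8/b}$, Jensen's inequality, and $\mathbb Ee^{u_j/4}=e^{-B}$.

(b) Round each coordinate up to the next number of the form $(\eta/M)(1+\eta/N)^k$, with integer $k\ge0$. This uses $O(N(H+\log M))$ values per coordinate, and

$$\Sigma(\lambda)\preceq\Sigma(\lambda')\preceq(1+\eta/N)\Sigma(\lambda)+(\eta/M)\Phi\Phi^\top .$$

The quadratic term of $\ell_j$ does not increase. The log-determinant increases by at most $2\eta$, since $\Sigma(\lambda)\succeq I$ and $\mathrm{tr}\,\Phi\Phi^\top=M$. By (15), $B$ is at most a quarter of this increase. The last claim follows from $|\Sigma(\lambda)|\ge1+\|\lambda\|_\infty$. ∎

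## B PROOF OF THEOREM 1

**Step 1: The size of $G$.** Clearly $G\le N$. For the lower bound, set $\lambda_i=1/(3\kappa^2)$ when $(\phi_i^\top e)^2\ge2$, and $\lambda_i=0$ otherwise. Then $P=\Phi\,\mathrm{diag}(\lambda)\Phi^\top$ has norm at most $1/3$. The bracket in (9) is therefore at least

$$\tfrac34e^\top Pe-\mathrm{tr}P\ge\tfrac12\sum_i\lambda_i .$$

Since $\mathbb P(\chi_1^2\ge2)>0.15$, we get $G\ge M/(40\kappa^2)$. Also $N\le M\le\kappa^2N$. Hence $G\asymp M\asymp N$ and $Q+\log L=o(\beta_*)$.

**Step 2: Every task can gain $G+o(N)$.** Let

$$m(y)=\min_{\lambda\ge0}\{y^\top\Sigma(\lambda)^{-1}y+\log|\Sigma(\lambda)|\}.$$

The function $\sqrt m$ is an infimum of 1-Lipschitz functions, and $\mathbb E\,m(e_j)=N-G$. Gaussian concentration gives $m(e_j)=N-G+o(N)$ for all $j$, with high probability.

For $j\in\Omega_c$, put $q_j=\sum_{i:\lambda^*_{ic}>0}x_{ij}^2/\lambda^*_{ic}$. Hadamard's inequality gives $\log|\Sigma_c|\le Q$. For every $y$ and $\lambda$,

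$$(y\pm\Phi x_j)^\top\Sigma(\lambda+\lambda_c^*)^{-1}(y\pm\Phi x_j)\le y^\top\Sigma(\lambda)^{-1}y+q_j,$$

$$\log|\Sigma(\lambda+\lambda^*_c)|\le\log|\Sigma(\lambda)|+Q .$$

The first inequality follows from the variational formula used in Lemma 1 and $(x+x')^2/(v+v')\le x^2/v+x'^2/v'$. The second uses $\Sigma(\lambda)\succeq I$. Thus $|m(y_j)-m(e_j)|\le q_j+Q$.

By chi-squared tail bounds, with high probability $q_j=o(N)$ and $\ell_j^*=\|\xi_j\|^2+\log|\Sigma_c|=N+o(N)$ for all $j$. Consequently,

$$\max_{\lambda\ge0}u_j(\lambda)=G+o(N)\quad\text{uniformly in }j. \tag{16}$$

**Step 3: One basis can overfit only a few tasks.** Put $\eta=\varepsilon^2/10$. Take the grid of Lemma 2 with accuracy parameter 1 and $H=2N$, so that $\log|\mathcal G|=O(N\log L)$. For a fixed grid point, the probability that at least $R$ tasks have $u_j>\eta\beta_*-2$ is at most

$$\big(Le^{1-\eta\beta_*/2}\big)^R\le e^{-R\eta\beta_*/4}.$$

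Take $R$ to be a sufficiently large constant times $\log^2L$. A union bound shows that, with high probability,

$$\#\{j:u_j(\lambda)>\eta\beta_*\}\le R\quad\text{for every }\lambda\ge0. \tag{17}$$

Set $\beta_+=(1+\eta)\beta_*$. By (16) and (17), for every $\lambda$,

$$\sum_je^{u_j(\lambda)/\beta_+}\le Le^\eta+RL^{(1+o(1))/(1+\eta)}\le Le^{2\eta}.$$

We now bound overfitting by information, as in Russo & Zou (2016). Apply the Gibbs inequality $\mathbb E_\mu g\le \mathrm{KL}(\mu\|\pi)+\log\mathbb E_\pi e^g$ with $\mu_{jk}=w_{jk}/L$ and $\pi_{jk}=L^{-2}$. For every configuration, this gives

$$U\triangleq\frac1L\sum_{j,k}w_{jk}u_j(\lambda_k)\le\beta_+(\mathcal I+2\eta). \tag{18}$$

**Step 4: Two competitors.** By Lemma 1, the normalized cost $L^{-1}(\mathcal L-\sum_j\ell_j^*)+\beta\log L$ is at least $\beta\mathcal I-U$. Equality holds for each of the following configurations.

- Take $W=I$ and give each task its own optimal basis. By (16), the normalized cost is $\beta\log L-G+o(N)$.
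- Take $W$ uniform and set every basis to the entrywise maximum $\lambda^0$ of the $\lambda_c^*$. Since $\Sigma(\lambda^0)\succeq\Sigma_c$, the normalized cost is at most $\log|\Sigma(\lambda^0)|\le Q$.

For large $L$, every configuration within 1 of the infimum therefore satisfies

$$\beta\mathcal I-U\le\min\{\beta\log L-(1-\eta)G,\ \eta\beta_*\}. \tag{19}$$

None of the events used so far depends on $\beta$.

For (i), combine (18) with the first term of (19):

$$(\beta_+-\beta)(\log L-\mathcal I)\le2\eta\beta_++2\eta G\le3\eta G .$$

Hence $\log L-\mathcal I\le(3\eta/\varepsilon)\log L\le\varepsilon\log L$.

For (ii), the second term gives $(\beta-\beta_+)\mathcal I\le5\eta\beta_*$. Hence $\mathcal I\le5\eta/(\varepsilon-\eta)\le\varepsilon$.

For (iii), suppose at most $L^{1-\varepsilon}$ distinct bases are used. Then (16) and (17) give

$$U\le\eta\beta_*+2GRL^{-\varepsilon}\le2\eta\beta_* .$$

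The first term of (19) now forces $\beta\ge\beta_*/2$. The second gives $\beta\mathcal I\le3\eta\beta_*$, so $\mathcal I\le6\eta\le\varepsilon$. ∎

## C PROOF OF THEOREM 2

We construct a dual certificate, analogous to the optimality condition of Lindsay (1983) for mixture likelihoods. Fix measurable solutions of (6), and write

$$\hat\Sigma_c=\Sigma(\hat\lambda_c),\qquad \hat\ell_j=\ell_j(\hat\Sigma_{c(j)}),\qquad \delta_j(\Sigma)=\ell_j(\Sigma)-\hat\ell_j,\qquad \bar b=3A/\alpha^2 .$$

Let $S_c=n_c^{-1}\sum_{j\in\Omega_c}y_jy_j^\top$. Note that $\bar K\le1/\alpha$ is bounded.

**Lemma 3.** *With high probability, the following hold for every $c$.*

*(a) Both $\Sigma_c^{-1/2}S_c\Sigma_c^{-1/2}$ and $\Sigma_c^{-1/2}\hat\Sigma_c\Sigma_c^{-1/2}$ are within $o(1)$ of $I$ in Frobenius norm.*

*(b) $\hat\ell_j\le\ell_j^*+o(1)$, uniformly over $j\in\Omega_c$.*

*(c) $\delta_j(\hat\Sigma_c)\ge\bar b$ for all $j\notin\Omega_c$.*

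*(d) For every symmetric $E$, the empirical variance of $\xi_j^\top E\xi_j$ over $j\in\Omega_c$ is at most $3\|E\|_F^2$.*

*Proof.* Use coordinates in which $\Sigma_c=I$.

(a) We have $\mathbb E\|S_c-I\|_F^2=N(N+1)/n_c=o(\log^{-2}L)$. A covariance with precision $I+E$ has average cost over $\Omega_c$, relative to the truth, equal to

$$\mathrm{tr}((S_c-I)E)+\mathrm{tr}\,\psi(I+E).$$

The second term is convex in $E$, vanishes at zero, and is at least $\|E\|_F^2/4$ when $\|E\|_F\le1$. It is therefore always at least $\frac14\min(\|E\|_F,\|E\|_F^2)$. When $\|S_c-I\|_F<1/4$, any covariance that fits at least as well as the truth thus has $\|E\|_F\le4\|S_c-I\|_F$. This proves (a).

(b) Deleting one task changes $S_c$ by $O((N+\log L)/L)=o(1/\log L)$ in Frobenius norm. So there is a deterministic $\theta=o(1/\log L)$ such that, with high probability, $\hat\Sigma_c$ and all leave-one-out solutions $\hat\Sigma_c^{(j)}$ of (6) have $\|E\|_F\le\theta$.

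For a fixed covariance with $\|E\|_F\le\theta\le1/2$, a task $j\in\Omega_c$, and $|t|\theta\le1/2$, Gaussian integration gives

$$\log\mathbb Ee^{tu_j/2}=\tfrac12\mathrm{tr}\big[\psi(I+tE)-t\psi(I+E)\big]\le(t^2+|t|)\theta^2 . \tag{20}$$

Comparing the objectives with and without task $j$ shows that $\hat\ell_j\le\ell_j(\hat\Sigma_c^{(j)})$. The matrix $\hat\Sigma_c^{(j)}$ is independent of $y_j$. On the event that it has $\|E\|_F\le\theta$, apply (20) conditionally with $t=-1/(2\theta)$. This gives $\ell_j(\hat\Sigma_c^{(j)})\le\ell_j^*+8\theta\log L$, except with probability $O(L^{-2})$. A union bound proves (b).

(c) Let $j\in\Omega_{c'}$ with $c'\ne c$. Condition on the tasks in $\Omega_c$, and let $\hat p$ be the density of $\mathcal N(0,\hat\Sigma_c)$. Let $t$ attain the maximum in (11) for this pair. Fix $\zeta\in(0,1)$ with $(1-\zeta)(1+\varepsilon)>1$, and put $t'=(1-\zeta)t+\zeta$. By Hölder's inequality and (20),

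$$\int\hat p^{\,t'}p_{c'}^{1-t'}\le\Big(\int p_c^{\,t}p_{c'}^{1-t}\Big)^{1-\zeta}\Big(\int p_c\,(\hat p/p_c)^{t'/\zeta}\Big)^{\zeta}\le(1+o(1))e^{-(1-\zeta)\mathcal C}=o(1/L).$$

Markov's inequality gives $\mathbb P(u_j(\hat\Sigma_c)\ge-\bar b-1)=o(1/L)$. A union bound and (b) prove (c).

(d) We use the matrix Chernoff bound (Tropp, 2012). For independent positive semidefinite $d\times d$ matrices $X_j$ with $\|X_j\|_2\le R$ and $\sum_j\mathbb EX_j\preceq\mu I$, it gives

$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|_2\ge\tfrac32\mu\Big)\le d\,e^{-\mu/(10R)}.$$

On the space of symmetric matrices, let $X_j$ be the operator with quadratic form $E\mapsto\langle\xi_j\xi_j^\top-I,E\rangle^2$. Replace it by zero if $\|\xi_j\|^2$ exceeds a large constant times $N+\log L$. With high probability no replacement occurs. We may take $d\le N^2$, $\mu=2n_c$ and $R=O((N+\log L)^2)$. The failure probability tends to zero by (12). ∎

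**Lemma 4.** *Fix $\eta>0$ and a cluster $c$. Let $\mathcal F$ be a set of $e^{O(M\rho)}$ covariance matrices with $\log|\Sigma|\ge-N$, independent of the tasks in $\Omega_c$. With high probability, for all $\Sigma\in\mathcal F$ and $b\in[8,\bar b+3]$,*

$$\frac1{n_c}\sum_{j\in\Omega_c}(b+u_j(\Sigma))_+^2\le b^2e^{-8B(\Sigma_c,\Sigma)/b}+\eta .$$

*Proof.* The left side increases with $b$, and the right side is Lipschitz in $b$ uniformly in $\Sigma$. After reducing $\eta$, it suffices to treat finitely many values of $b$.

Put $U_j=(b+u_j(\Sigma))_+$. With high probability $\max_j\ell_j^*=O(N\rho)$, and then $U_j\le H$ for all $j$ and all $\Sigma\in\mathcal F$, for a deterministic $1\le H=O(N\rho)$.

Let $X_j=\min(U_j,H)^2$, so that $X_j/H\le U_j$. By the tail bound in Lemma 2(a), for a sufficiently small constant $\tau>0$,

$$\mathbb Ee^{\tau X_j/H}\le1+\frac\tau H\mathbb EU_j^2+\frac{\tau^2}{H^2}\mathbb E\big[U_j^4e^{\tau U_j}\big]\le\exp\Big[\frac\tau H\Big(\mathbb EU_j^2+\frac\eta2\Big)\Big].$$

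Hence the average of the $X_j$ exceeds $\mathbb EU_j^2+\eta$ with probability at most $e^{-n_c\tau\eta/(2H)}$. Since $M\rho=o(L/H)$, a union bound and Lemma 2(a) finish the proof. ∎

**Lemma 5 (certificate).** *With high probability, every $\lambda\ge0$ can be given a label $c$ such that, for all $b\in[8,\bar b]^{\bar K}$,*

$$T_b(\lambda)\triangleq\sum_{j=1}^L\big(b_{c(j)}-\delta_j(\lambda)\big)_+^2\le n_cb_c^2 .$$

*The inequality is strict unless $\Sigma(\lambda)=\hat\Sigma_c$.*

*Proof.* Let $\eta>0$ be a small constant depending only on $\alpha$ and $A$. Define

$$r_c(\lambda)=\|\hat\Sigma_c^{-1/2}\Sigma(\lambda)\hat\Sigma_c^{-1/2}-I\|_F .$$

*Case 1: $r_c(\lambda)>1/10$ for all $c$.* Use Lemma 2(b) with $H=O(N\rho)$ large enough that $H\ge\max_j\hat\ell_j+\bar b$ with high probability. The grid has size $e^{O(M\rho)}$. If $\|\lambda\|_\infty>e^H$, then $T_b(\lambda)=0$ and any label works.

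Otherwise, let $\lambda'$ be the associated grid point. Each summand in (15) is at least a universal constant times $\min\{(\sigma_i-1)^2,1\}$. So $B(\hat\Sigma_c,\Sigma(\lambda))$ is bounded below by a universal positive constant. By Lemma 3(a), Lemma 2(b) and the triangle inequality, for small $\eta$ we have $B(\Sigma_c,\Sigma(\lambda'))\ge B_0$ for all $c$, where $B_0>0$ is universal.

Label $\lambda$ by the cluster $c$ minimizing this distance. By the triangle inequality, every other cluster is at distance at least $\mathcal C/8\to\infty$. Lemma 3(b) gives $-\delta_j(\lambda)\le u_j(\lambda')+3\eta$. Applying Lemma 4 to the grid,

$$T_b(\lambda)\le n_c(b_c+3\eta)^2e^{-8B_0/(\bar b+3)}+L(\eta+o(1)).$$

Since $n_c\ge\alpha L$, this is strictly less than $n_cb_c^2$ for small $\eta$ and large $L$.

*Case 2: $r=r_c(\lambda)\le1/10$ for some $c$.* Give $\lambda$ this label. Use coordinates in which $\hat\Sigma_c=I$, which leaves all $\delta_j$ and $u_j$ unchanged. Write $\Sigma(\lambda)=I+V$, so that $\|V\|_F=r$.

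Consider first the tasks in $\Omega_c$. Their average value of $\delta_j(\lambda)$ is

$$\bar\delta=\mathrm{tr}((I-S_c)V)+\mathrm{tr}\big(S_cV^2(I+V)^{-1}\big)-\mathrm{tr}\,\psi(I+V).$$

The first term is the derivative of the averaged objective in (6) at $\hat\lambda_c$ in the feasible direction $\lambda-\hat\lambda_c$. It is therefore nonnegative. By Lemma 3(a), the second term is at least $(1-o(1))r^2/1.1$. Also $\mathrm{tr}\,\psi(I+V)\le r^2/1.8$. Thus $\bar\delta\ge r^2/3$, and the same expression shows that $\bar\delta\le1$.

Since $\|(I+V)^{-1}-I\|_F\le r/0.9$, Lemma 3(a) and (d) bound the empirical variance of $\delta_j(\lambda)$ by $4r^2$. Using $2b_c-\bar\delta\ge15$, we obtain

$$\sum_{j\in\Omega_c}(b_c-\delta_j(\lambda))_+^2\le n_c\big[(b_c-\bar\delta)^2+4r^2\big]\le n_c(b_c^2-r^2). \tag{21}$$

It remains to show that the other tasks contribute at most $n_cr^2/2$. If $r=0$, they contribute nothing by Lemma 3(c). Otherwise we extrapolate to a fixed radius. Put

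$$t=10r\in(0,1],\qquad Z=V/t,\qquad \Sigma_Z=(I-Z)^{-1}.$$

We have $(I+V)^{-1}\succeq I-V$ and $\log|I+tZ|\ge t\log|I+Z|$. Also $\log|I-Z^2|\ge-1$, because $\|Z\|_F=1/10$. Together these give

$$\ell_j(I+V)-\ell_j(I)\ge t\big[\ell_j(\Sigma_Z)-\ell_j(I)-1\big].$$

For $j\notin\Omega_c$, Lemma 3(c) then yields $\delta_j(\lambda)\ge(1-t)\bar b+t(\delta_j(\Sigma_Z)-1)$. With Lemma 3(b),

$$(\bar b-\delta_j(\lambda))_+\le t\,\big(\bar b+2+u_j(\Sigma_Z)\big)_+ . \tag{22}$$

The matrix $Z$ lies on the sphere of radius $1/10$ in the span of the $M$ matrices $\hat\Sigma_c^{-1/2}\phi_i\phi_i^\top\hat\Sigma_c^{-1/2}$. This sphere has an $e^{-\rho}$-net of size $e^{O(M\rho)}$ that depends only on the tasks in $\Omega_c$.

In the original coordinates $\hat\Sigma_c\succeq I$, so the transformed observations satisfy $\|y_j\|^2\le(1+s)\|\xi_j\|^2$. The map $Z\mapsto u_j(\Sigma_Z)$ thus has Lipschitz constant at most $(1+s)\|\xi_j\|^2+2\sqrt N\le e^\rho$, with high probability. We may therefore replace $Z$ in (22) by a net point $Z'$, at the price of replacing $\bar b+2$ by $\bar b+3$.

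In the original coordinates, $\Sigma_{Z'}\succeq I/1.1$. Moreover $B(\Sigma_c,\Sigma_{Z'})=O(1)$, so $B(\Sigma_{c'},\Sigma_{Z'})\to\infty$ uniformly for $c'\ne c$. Applying Lemma 4 to the net, for each such $c'$, gives

$$\sum_{j\notin\Omega_c}(\bar b-\delta_j(\lambda))_+^2\le100r^2L(\eta+o(1))\le n_cr^2/2$$

when $\eta\le\alpha/300$. Adding (21) gives $T_b(\lambda)\le n_c(b_c^2-r^2/2)$. ∎

**Proof of Theorem 2.** Work on the events of Lemmas 3 and 5, which do not depend on $\beta$. By Lemma 1, an oracle configuration has cost

$$\sum_j\hat\ell_j+\beta\sum_c\frac{n_c}{m_c}.$$

Let $v$ be the smallest possible value of the second term. Taking $m_c=n_c$ shows that $v\le\beta\bar K\le AL/\alpha$.

Now take any $(\Lambda,W)$. Let $m_c$ be the number of its bases labelled $c$, and put

$$b_c=\min\{2\beta/m_c,\ \bar b\},$$

with $b_c=\bar b$ if $m_c=0$. Since $\beta\ge4L$, every $b_c$ lies in $[8,\bar b]$. For $w\ge0$,

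$$w(\delta-b)+\beta w^2\ge-\frac{(b-\delta)_+^2}{4\beta}, \tag{23}$$

with equality only at $w=(b-\delta)_+/(2\beta)$. Sum (23) over all entries of $W$ and use the row constraints. Lemmas 1 and 5 give

$$\mathcal L-\sum_j\hat\ell_j\ \ge\ \sum_cn_cb_c-\frac1{4\beta}\sum_kT_b(\lambda_k)\ \ge\ \sum_cn_cb_c\Big(1-\frac{m_cb_c}{4\beta}\Big). \tag{24}$$

Each term on the right is at least $n_cb_c/2$. If some $b_c=\bar b$, the sum is at least $3AL/(2\alpha)>v$. Otherwise all $m_c\ge1$, and the sum equals $\beta\sum_cn_c/m_c\ge v$. The stated oracle configurations are therefore global minimizers.

Conversely, at any global minimizer every inequality above is an equality. The block sizes minimize $\sum_cn_c/m_c$. By Lemma 5, each basis labelled $c$ satisfies $\Sigma(\lambda_k)=\hat\Sigma_c$, and hence solves (6). Equality in (23) gives $w_{jk}=1/m_c$ for $j\in\Omega_c$. Together with Lemma 3(c), it gives $w_{jk}=0$ for $j\notin\Omega_c$. Finally, equality in Lemma 1 forces the bases within each block to coincide. The minimizer is thus an oracle configuration. ∎
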